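# Limits of regularization by isotonic recursive partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic Recursive Partitioning (IRP) computes isotonic regression by a sequence of cuts, and stopping it early has been proposed as a remedy for overfitting. We bound what this can gain, in squared error at the design points under Gaussian noise. Let $\delta$ be the degrees of freedom of isotonic regression for a constant signal. On every design with large $\delta$ there is a three-valued signal, constant outside $o(\delta)$ points, at which the best stopping point has $1-o(1)$ times the risk of the unregularized fit. The best pruning of the IRP tree has at least $2/3-o(1)$ times that risk. For signals whose values satisfy a doubling condition, pruning improves on the truncated isotonic fit by at most a constant factor, up to an additive term. We also show that the between-group variance cut, which IRP avoids, is computable in polynomial time. On every design, $33(k-1)$ greedy variance cuts fit the data as well as any isotonic model with $k$ values. On a chain they attain the minimax rate $k\log\log(16n/k)$ for $k$-valued signals, $k\ge2$, whereas the best pruning of IRP has worst-case risk at least of order $k\log(n/k)$ when $k\ge3$ and $n/k$ is large.

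## 1. Introduction

In isotonic regression we observe responses $y_1,\dots,y_n$ at covariate points $x_1,\dots,x_n$ that carry a partial order $\preceq$, usually the coordinate-wise order on $\mathbb R^d$. The fitted vector is

$$\hat y=\arg\min\Big\{\sum_{i=1}^n(y_i-g_i)^2:\ g_i\le g_j\text{ whenever }x_i\preceq x_j\Big\}.\tag{1}$$

This fit can be much more complex than the signal. For a constant signal and standard Gaussian noise, its risk equals its expected number of blocks [Meyer and Woodroofe (2000)], which we call $\delta$. On a chain $\delta\sim\log n$. On a cubic lattice of dimension $d\ge3$, $\delta\ge c_dn^{1-2/d}$ [Han et al. (2019)].

Luss, Rosset and Shahar (2012) proposed to control this complexity by stopping their IRP algorithm early. IRP starts from a single group and repeatedly cuts one group in two. They proved that every intermediate model is isotonic and that the last one is $\hat y$. In their experiments an intermediate model often predicts better than $\hat y$, and they close by asking when the early iterations escape overfitting. Luss and Rosset (2014) extended the method to other losses, and Kaufman and Rosset (2014) observed that degrees of freedom need not increase along the path. We know of no earlier lower bound on the risk of the best model on the path.

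Our main result is such a bound, valid on every design. For a constant signal, early stopping reduces the risk from $\delta$ to $1$. We show that this entire gain is lost when the signal is moved by $\pm h$ on $O(\delta/h^2)$ points, provided that $\sqrt{\log\delta}\ll h\le\sqrt\delta$ (Theorem 3). The stopping point may be chosen with knowledge of the truth. Reordering the cuts, or pruning the tree as in CART [Breiman et al. (1984)], recovers at most about a third of the gain.

A second bound concerns signals whose values are spread out, such as smooth strictly increasing functions. For these, pruning can do little more than truncate $\hat y$ to the range of the signal (Theorem 5).

We then ask whether another cut criterion would do better. The IRP criterion is, in effect, between-group variance multiplied by a factor that favors balanced cuts. Luss, Rosset and Shahar adopt it because they consider the variance criterion difficult to optimize. We observe that the variance cut is tractable, and we prove that its greedy path competes with the best $k$-valued isotonic fit for all $k$ at once (Theorem 7).

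The best $k$-valued fit is known as reduced isotonic regression [Schell and Singh (1997), Hardwick and Stout (2014)]. Gao, Han and Zhang (2020) proved that on a chain the minimax risk for $k$-valued isotonic signals is of order $k\log\log(16n/k)$ for $2\le k\le n$. They attained this rate by dynamic programming, with partitions that need not be nested. The variance path attains it with nested partitions (Theorem 8), and no pruning of IRP does (Corollary 4). Constant-factor guarantees related to Theorem 7 are known for bottom-up merging on a line [Acharya et al. (2015), Großwendt, Röglin and Schmidt (2019)].

Section 2 describes the two criteria. Section 3 proves the lower bounds, Section 4 analyzes the variance path, and Section 5 discusses the scope of the results. Supporting proofs are in the Appendix.

### 1.1. Definitions

The *design* $V$ consists of $n$ distinct points, which we identify with their indices. A subset $B$ of $G\subseteq V$ is an *upper set* of $G$ if $i\in B$, $j\in G$ and $x_i\preceq x_j$ imply $j\in B$. Lower sets are defined symmetrically. We write $\bar y_G$ for the mean of $y$ on $G$, and $\|\cdot\|_G$ for the Euclidean norm restricted to $G$. The class of isotonic vectors with at most $k$ distinct values is $\Theta_k$.

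In statements about risk, $y=\theta+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$, and the *loss* of a model $M$ is $\|M-\theta\|^2$. Other noise levels follow by scaling. For $S\subseteq V$, let $\Pi_S$ denote isotonic regression on $S$ alone, and put
$$\delta(S)=\mathbb E\|\Pi_S\varepsilon\|^2,\qquad \delta=\delta(V).$$

Order the level sets of $\hat y$ by value. A *coarsening* is a model that partitions $V$ into unions of consecutive level sets and fits the mean of $y$ on each part. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

## 2. Two cut criteria and their trees

A *cut* of a group $G$ is a partition $(A,B)$ into nonempty sets, with $B$ an upper set of $G$. Put $s(B)=\sum_{i\in B}(y_i-\bar y_G)$. IRP maximizes $2s(B)$. The variance criterion maximizes, over cuts with $s(B)>0$,

$$\operatorname{sep}(A,B)=\frac{(\bar y_B-\bar y_A)^2}{1/|A|+1/|B|}=\frac{|G|\,s(B)^2}{|A||B|}.\tag{2}$$

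This is the reduction in the residual sum of squares obtained by fitting $A$ and $B$ separately.

If $S$ is a level set of $\hat y$ and $B$ is an upper set of $S$, then

$$\sum_{i\in S}(y_i-\hat y_i)=0,\qquad \sum_{i\in B}(y_i-\hat y_i)\le0.\tag{3}$$

Indeed, $\hat y\pm t1_S$ and $\hat y+t1_B$ are isotonic for small $t>0$. Thus $y$ and $\hat y$ have the same mean on every union of level sets, and every coarsening is isotonic.

The next proposition shows that both criteria cut at a threshold of $\hat y$. The description of the IRP cut is a form of the known no-regret property. For a chain, the description of the variance cut is familiar from reduced isotonic regression.

**Proposition 1.** *Let $G$ be a union of consecutive level sets of $\hat y$. If $\hat y$ is constant on $G$, no cut has $s(B)>0$. Otherwise:*

*(i) The IRP criterion is maximized by $B=\{i\in G:\hat y_i>\bar y_G\}$, uniquely unless $\bar y_G$ is a value of $\hat y$. Its maximum is $\operatorname{val}(G)=\sum_{i\in G}|\hat y_i-\bar y_G|$. Both parts of this cut have $\operatorname{val}$ at most $\operatorname{val}(G)$.*

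*(ii) Every optimal variance cut has the form $B=\{i\in G:\hat y_i>t\}$. Its value, denoted $\operatorname{gain}(G)$, is the largest reduction in sum of squares over all splits of the sorted list $(\hat y_i)_{i\in G}$ into an initial and a final segment. Moreover $\hat y_i\le(\bar y_A+\bar y_B)/2\le\hat y_j$ for all $i\in A$ and $j\in B$.*

*Proof.* By (3), $s(B)\le\sum_{i\in B}(\hat y_i-\bar y_G)$, with equality when $B$ is a threshold set of $\hat y$. This proves the first assertion and identifies the IRP cut. Since $\bar y_B\ge\bar y_G$,
$$\operatorname{val}(B)=2\sum_{i\in B}(\hat y_i-\bar y_B)_+\le2\sum_{i\in B}(\hat y_i-\bar y_G)_+=\operatorname{val}(G),$$
and the argument for $A$ is symmetric.

For (ii), let $R(j)$ be the sum of the $j$ largest values of $\hat y_i-\bar y_G$ on $G$. Then $s(B)\le R(|B|)$. The function $R$ vanishes at $0$ and $|G|$, and it is linear between the sizes of consecutive threshold sets. The function $\phi(j)=\sqrt{j(|G|-j)}$ is strictly concave. Hence, if $R\le a\phi$ at all breakpoints with $a>0$, the inequality is strict between them. So $R/\phi$ is maximized only at breakpoints, and there only the threshold set has $s(B)=R(|B|)$.

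Finally, if the last value of $A$ exceeded the midpoint of the two means, moving it to $B$ would reduce the sum of squares. The same applies to the first value of $B$. ∎

The variance cut can therefore be found in polynomial time: solve (1), sort the fitted values and scan them. All the variance cuts together cost $O(n^2)$ operations beyond solving (1).

We take the cut in (i) as the IRP cut. Applying either criterion recursively produces a binary tree whose leaves are the level sets of $\hat y$. We call these the *IRP tree* and the *variance tree*. A *pruning* is the model obtained by making a set of cuts that is closed under taking ancestors. Every pruning is a coarsening.

The *IRP path* always cuts the current leaf with the largest $\operatorname{val}$, and the *variance path* cuts the leaf with the largest $\operatorname{gain}$. Ties may be broken arbitrarily. We write $\mathcal M_{\rm path}\subseteq\mathcal M_{\rm tree}$ for the sets of models on the IRP path and of prunings of the IRP tree.

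## 3. Lower bounds on the risk of regularized models

### 3.1. The fit to pure noise

We need four properties of $\delta(S)$. The first three are standard [Amelunxen et al. (2014), Bellec (2018)]. The fourth controls the range of the fit in terms of $\delta(S)$, with no dependence on $|S|$. The proof is in the Appendix.

**Lemma 2.** *Let $S\subseteq V$ be nonempty.*

*(i) $1\le\delta(S)\le|S|$, and $\delta(S)\le\sum_j\delta(S_j)$ for any partition $S_1,\dots,S_k$ of $S$.*

*(ii) If $\theta$ is isotonic with level sets $S_1,\dots,S_k$, then $\mathbb E\|\hat y-\theta\|^2\le\sum_j\delta(S_j)$.*

*(iii) $\operatorname{Var}\|\Pi_S\varepsilon\|^2\le4\delta(S)$.*

*(iv) $\mathbb E\exp(\|\Pi_S\varepsilon\|_\infty^2/4)\le2\delta(S)$.*

### 3.2. Small features force the whole fit

Suppose the signal has a small raised region and a small depressed one. A model that leaves either inside a large group has large bias. The next theorem shows that IRP cannot isolate them without first fitting most of the noise elsewhere.

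**Theorem 3.** *Consider any design. Let $0<h\le\sqrt\delta$ satisfy $\rho:=\sqrt{\log(e\delta)}/h\le1/20$, and put $\ell=\lceil4\delta/h^2\rceil$. Let $V_+$ be an upper set and $V_-$ a disjoint lower set, each with $\ell$ points, and let $\theta=h(1_{V_+}-1_{V_-})$. Then*

$$\mathbb E\|\hat y-\theta\|^2\le(1+C\rho)\delta,\tag{4}$$

$$\mathbb E\min_{M\in\mathcal M_{\rm path}}\|M-\theta\|^2\ge(1-C\rho)\delta,\tag{5}$$

$$\mathbb E\min_{M\in\mathcal M_{\rm tree}}\|M-\theta\|^2\ge(2/3-C\rho)\delta.\tag{6}$$

The sets $V_\pm$ always exist: take the two ends of a linear extension of the order. Since $\hat y\in\mathcal M_{\rm path}$, the constant $1$ in (5) is sharp.

*Proof.* We have $4\delta\le\ell h^2\le5\delta$ and $1/h\le\rho$. In particular $2\ell\le10\rho^2\delta\le n/40$. Let $V_0=V\setminus(V_+\cup V_-)$ and $\delta_0=\delta(V_0)$. Let $u$ be the vector obtained by running isotonic regression of $\varepsilon$ separately on $V_-$, $V_0$ and $V_+$.

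*Step 1: the size of $\delta_0$.* Lemma 2(i) gives $\delta_0\ge\delta-2\ell$. For the other direction, let $T=\max_{V_0}|u_i|$. The vector equal to $-T$ on $V_-$, $u$ on $V_0$ and $T$ on $V_+$ is isotonic. Its expected squared distance from $\varepsilon$ is $|V_0|-\delta_0+2\ell(1+\mathbb ET^2)$. This is at least $\mathbb E\|\varepsilon-\Pi_V\varepsilon\|^2=n-\delta$. Lemma 2(iv) and Jensen's inequality then give
$$\delta_0\le\delta+2\ell\,\mathbb ET^2\le\delta+8\ell\log(2\delta_0).$$
Put $x=\delta_0/\delta$. As $\log(2\delta_0)\le\log(e\delta)+x$, we get $x\le1+40\rho^2(1+x)$. Hence $x\le2$, and
$$(1-10\rho^2)\delta\le\delta_0\le(1+120\rho^2)\delta.\tag{7}$$
Lemma 2(ii) bounds the risk of $\hat y$ by $\delta_0+2\ell$, which proves (4).

Let $W=\|u\|_\infty$. By Lemma 2(iv), $\mathbb Ee^{W^2/4}\le2(\delta_0+2\ell)\le6\delta$. Therefore
$$\mathbb EW^2\le8\rho^2h^2,\qquad \mathbb P(W\ge h/4)\le128\rho^2.\tag{8}$$

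*Step 2: the extreme leaves are small.* In Steps 2–4 assume $W<h/4$. Then $\theta+u$ is isotonic, so $\hat y=\theta+u$. Its values on $V_-$, $V_0$ and $V_+$ lie within $h/4$ of $-h$, $0$ and $h$. Its range is less than $5h/2$.

Let $M$ be a pruning with loss less than $\delta$. Its top leaf has fewer than $2\ell$ points. Otherwise that leaf would contain $V_+$ and $\ell$ points at which $\theta\le0$, and its loss would be at least $\ell h^2/2\ge2\delta$. The bottom leaf also has fewer than $2\ell$ points.

*Step 3: models on the path.* Suppose $M\in\mathcal M_{\rm path}$. The top leaf $B$ is the upper child of a node $G$, and
$$\operatorname{val}(G)=2\sum_{i\in B}(\hat y_i-\bar y_G)\le10\ell h=:\tau.$$
When $G$ was cut, it had the largest $\operatorname{val}$ among the current leaves. By Proposition 1(i), every leaf of $M$ therefore has $\operatorname{val}$ at most $\tau$.

Consider a leaf $P\subseteq V_0$ on which $u$ has range $r_P$ and midrange $a_P$. Then
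$$\|u\|_P^2-\|M\|_P^2=\sum_{i\in P}(u_i-M_i)(u_i-a_P)\le\tau r_P/2.$$
These ranges add up to at most $2W$. At most two other leaves meet $V_0$, and for each of them
$$\sum_{i\in P\cap V_0}(u_i^2-M_i^2)\le2\sum_{i\in P\cap V_0}u_i(u_i-M_i)\le2W\tau.$$
Since $\theta=0$ on $V_0$, we conclude that
$$\|M-\theta\|^2\ge\|u\|_{V_0}^2-5\tau W\ge\|u\|_{V_0}^2-250\,\delta W/h.\tag{9}$$

*Step 4: arbitrary prunings.* Let $G_0=V$, let $G_{j+1}$ be the upper child of $G_j$, and put $t_j=\bar y_{G_j}$. Let $r\ge1$ be the first index with $|G_r|<2\ell$. By Step 2, $M$ makes the cuts of $G_0,\dots,G_{r-1}$.

The $t_j$ increase. Since $\sum_i\theta_i=0$, $t_0$ is the mean of $\varepsilon$ and of $u$, so $|t_0|\le W$. For $j<r$, at most half of $G_j$ lies in $V_+$, so $t_j<3h/4$. It follows that $V_+\subseteq G_r$, and that the pieces
$$P_j=G_j\setminus G_{j+1},\qquad 1\le j<r,$$
lie in $V_0$. On $P_j$ the values of $u$ lie in $[t_{j-1},t_j]$. Denote their mean by $m_j$.

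Make the same construction along the lower children. Let $M'$ be the pruning that makes only the cuts on these two branches. Let $S\subseteq V_0$ be the union of all the pieces from both branches. Then $|V_0\setminus S|<2\ell$. Since $M$ refines $M'$,
$$\|M-\theta\|^2\ge\|M\|_S^2\ge\|M'\|_S^2.$$

We now bound the variation that $M'$ leaves inside the pieces. From $\sum_{P_j}(u_i-t_{j-1})(t_j-u_i)\ge0$ we obtain
$$\sum_{i\in P_j}(u_i-m_j)^2\le(m_j-t_{j-1})\sum_{i\in P_j}(t_j-u_i)=(m_j-t_{j-1})\sum_{i\in G_{j+1}}(M'_i-t_j).\tag{10}$$
The equality uses the defining property of IRP, that the threshold $t_j$ is the mean of $G_j$.

Sum (10) over $j$ and collect the terms by point. A point $i\in P_a$ contributes
$$\sum_{j<a}(m_j-t_{j-1})(M_i'-t_j)\le\int_{t_0}^{M'_i}(M_i'-t)\,dt=\tfrac12(M_i'-t_0)^2.$$
The intervals $[t_{j-1},m_j]$ do not overlap and lie in $[-W,W]$. So each of the fewer than $2\ell$ points of $G_r$ contributes at most $2W\cdot5h/2$. Adding the lower branch gives
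$$\|u\|_S^2-\|M'\|_S^2\le\tfrac12\sum_{i\in S}(M_i'-t_0)^2+20\ell hW.$$

Put $Z=\sqrt n\,|t_0|$, the absolute value of a standard normal variable. The sum on the right is at most $\|M'\|_S^2+2Z\|u\|_{V_0}+Z^2$. Also $\|u\|_S^2\ge\|u\|_{V_0}^2-\ell hW$. Rearranging,
$$\|M-\theta\|^2\ge\tfrac23\|u\|_{V_0}^2-105\,\delta W/h-Z\|u\|_{V_0}-Z^2.\tag{11}$$

*Step 5: expectations.* Take $\gamma=1$ for the path and $\gamma=2/3$ for the tree. By (9) and (11), on the event $W<h/4$ every model in the class has loss at least
$$\gamma\min\{\delta,\|u\|_{V_0}^2\}-250\,\delta W/h-Z\|u\|_{V_0}-Z^2.$$
This includes the models with loss at least $\delta$, which we set aside in Step 2. By Lemma 2(iii),
$$\mathbb E\min\{\delta,\|u\|_{V_0}^2\}\ge\min\{\delta,\delta_0\}-2\sqrt{\delta_0}.$$
Furthermore $\mathbb E[Z\|u\|_{V_0}+Z^2]\le\sqrt{\delta_0}+1$, and $\sqrt\delta\le\delta/h\le\rho\delta$. Discarding the event $W\ge h/4$ costs at most $\delta\,\mathbb P(W\ge h/4)$. Bounds (7) and (8) now give (5) and (6). ∎

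### 3.3. Step signals

A *layering* is a partition $J_1,\dots,J_k$ of $V$ into nonempty sets such that each $J_a\cup\dots\cup J_k$ is an upper set. Let $D_k$ be the largest value of $\sum_j\delta(J_j)$ over layerings with $k$ parts. By Lemma 2(i)–(ii), the risk of $\hat y$ is at most $D_k$ throughout $\Theta_k$.

Applying Theorem 3 in every layer gives the following bound, proved in the Appendix. The classes $\Theta_k$ place no restriction on the range of the signal, and the proof uses widely separated levels.

**Corollary 4.** *For any design and $1\le k\le n$, put $\eta=C\sqrt{k\log(eD_k/k)/D_k}$. Then*
$$\sup_{\theta\in\Theta_{3k}}\mathbb E\min_{M\in\mathcal M_{\rm path}}\|M-\theta\|^2\ge(1-\eta)D_k,$$
$$\sup_{\theta\in\Theta_{3k}}\mathbb E\min_{M\in\mathcal M_{\rm tree}}\|M-\theta\|^2\ge(2/3-\eta)D_k.$$
*In particular, on a chain with $k\ge3$ and $n/k\ge C$,*
$$\sup_{\theta\in\Theta_k}\mathbb E\min_{M\in\mathcal M_{\rm tree}}\|M-\theta\|^2\ge c\,k\log(n/k).$$

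### 3.4. Signals without gaps

We next consider signals whose values fill an interval $[a,b]$. Write $N(x,r)$ for the number of indices with $|\theta_i-x|\le r$. Let $\tilde y$ be $\hat y$ truncated to $[a,b]$. The following bound is deterministic and covers every coarsening.

**Theorem 5.** *Suppose that $\theta\in[a,b]^n$ and that, for some $\kappa\ge1$ and $q\ge0$,*
$$N(x,2r)\le\kappa N(x,r)+q\qquad\text{for all }x\in[a,b],\ r>0.$$
*Then for every design, every $y$ and every coarsening $M$,*
$$\|\tilde y-\theta\|\le(3+4\kappa)\|M-\theta\|+(b-a)\sqrt{(\kappa+1)q}.$$

*Proof.* Let $\tilde M$ be $M$ truncated to $[a,b]$, so that $\|\tilde M-\theta\|\le\|M-\theta\|$. Call the components of $[a,b]\setminus\{\tilde M_1,\dots,\tilde M_n\}$ *gaps*.

Because $M$ merges consecutive level sets, no value of $\tilde M$ lies strictly between $\tilde y_i$ and $\tilde M_i$. If $\tilde y_i\ne\tilde M_i$, assign $i$ to the gap containing the open interval between them. If that gap has length $g$ and midpoint $x$, then $|\tilde y_i-\tilde M_i|\le g$ and $|\tilde M_i-x|=g/2$.

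The indices with $|\theta_i-\tilde M_i|\ge g/2$ contribute at most $4\|\tilde M-\theta\|^2$ to $\|\tilde y-\tilde M\|^2$. The other indices assigned to a given gap satisfy $|\theta_i-x|\le g$. Their contribution is at most
$$g^2N(x,g)\le\kappa^2g^2N(x,g/4)+(\kappa+1)qg^2.$$
Every index counted by $N(x,g/4)$ has $|\tilde M_i-\theta_i|\ge g/4$, and it is counted for only one gap. The squared lengths of the gaps add up to at most $(b-a)^2$. Hence
$$\|\tilde y-\tilde M\|^2\le(4+16\kappa^2)\|\tilde M-\theta\|^2+(\kappa+1)q(b-a)^2.$$
The triangle inequality completes the proof. ∎

The Appendix verifies the hypothesis for smooth regression functions.

**Corollary 6.** *Let $x_1,\dots,x_n$, $n\ge2$, be independent draws from a density on $[0,1]^d$ that is bounded above and away from zero. Let $\theta_i=f(x_i)$, where $f$ is continuously differentiable with positive partial derivatives on $[0,1]^d$ and has range $[a,b]$. With probability at least $1-1/n$ over the design, every $y$ and every coarsening $M$ satisfy*
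$$\|\tilde y-\theta\|^2\le K\big(\|M-\theta\|^2+\log n\big),$$
*where $K$ depends only on $d$, $f$ and the bounds on the density.*

## 4. A regularization path from variance cuts

### 4.1. Comparison with the best $k$-valued fit

The next theorem holds for every design and every response vector. Its proof rests on a separation property: each leaf of a greedy variance tree differs substantially from one of its neighbors.

**Theorem 7.** *Let $k\ge1$ and $g\in\Theta_k$.*

*(i) Let $\lambda>0$, and let $M$ be a pruning of the variance tree with $L$ leaves. Suppose that every cut made has gain at least $\lambda$ and every leaf has gain at most $\lambda$. Then*
$$\|y-M\|^2+\frac{\lambda}{15}(L-1)\le\|y-g\|^2+\frac{11}{5}\lambda(k-1).$$

*(ii) Let $M$ be the model on the variance path after $33(k-1)$ cuts, or $\hat y$ if the path ends sooner. Then $\|y-M\|^2\le\|y-g\|^2$.*

*Proof.* Sort the indices by $\hat y$, so that all nodes become intervals. For a partition $\mathcal P$ into intervals, let $\operatorname{SS}(\mathcal P)$ be the within-part sum of squares of $\hat y$.

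Let $\mathcal P$ be the partition into the leaves of $M$. By (3),
$$\|y-M\|^2=\|y-\hat y\|^2+\operatorname{SS}(\mathcal P).$$
Since $\hat y$ is a projection onto a convex set, $\|y-g\|^2\ge\|y-\hat y\|^2+\|\hat y-g\|^2$. Assigning each $\hat y_i$ to the nearest value of $g$ gives a partition $\mathcal Q$ into at most $k$ intervals with $\operatorname{SS}(\mathcal Q)\le\|\hat y-g\|^2$. Let $\mathcal R$ be the common refinement of $\mathcal P$ and $\mathcal Q$. We compare both partitions with $\mathcal R$.

*Refining $\mathcal P$ gains little.* Fix a leaf $G$, and define $R(j)$ as in the proof of Proposition 1. Since $\operatorname{gain}(G)\le\lambda$, we have $R(j)^2\le\lambda j$.

Let $I\subseteq G$ be an interval on which $\hat y-\bar y_G$ has mean $\mu>0$. Let $j$ be the number of indices from the start of $I$ to the end of $G$. Then $\mu\le R(j)/j$ and $|I|\le j$, so $|I|\mu^2\le\lambda$. The case $\mu<0$ is symmetric.

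A leaf with $p\ge1$ interior breakpoints of $\mathcal Q$ splits into at most $2p$ intervals. Hence
$$\operatorname{SS}(\mathcal P)-\operatorname{SS}(\mathcal R)\le2\lambda(k-1).\tag{12}$$

*Each leaf is separated from a neighbor.* Suppose $L\ge2$. Let the leaf $A$ be a lower child, the other case being symmetric. Let $B_0$ be its sibling, and put $\Delta=\bar y_{B_0}-\bar y_A$. By (2),
$$\frac1{|A|}+\frac1{|B_0|}\le\frac{\Delta^2}{\lambda}.$$

Follow lower children $B_0\supset B_1\supset\dots\supset B_r$ down to a leaf. This leaf is adjacent to $A$. Formula (2) can be rewritten as
$$\operatorname{gain}(B_j)=\frac{(\bar y_{B_j}-\bar y_{B_{j+1}})^2}{1/|B_{j+1}|-1/|B_j|}.$$
The means $\bar y_{B_j}$ decrease, and by Proposition 1(ii) they stay at least $\bar y_A+\Delta/2$. Their decrements therefore add up to at most $\Delta/2$. Summing over $j$ gives $1/|B_r|-1/|B_0|\le\Delta^2/(4\lambda)$. Consequently
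$$\operatorname{sep}(A,B_r)\ge\frac{\Delta^2/4}{5\Delta^2/(4\lambda)}=\frac\lambda5.$$

*Refining $\mathcal Q$ gains much.* Join two adjacent leaves when their separation is at least $\lambda/5$. For $L\ge2$, the resulting components are paths with at least two leaves each. So there are at least $(L-1)/3$ disjoint joined pairs, which is also true for $L=1$.

Each breakpoint of $\mathcal Q$ falls inside at most one pair. Each remaining pair lies in one part of $\mathcal Q$ and consists of two parts of $\mathcal R$. Thus
$$\operatorname{SS}(\mathcal Q)-\operatorname{SS}(\mathcal R)\ge\frac\lambda5\Big(\frac{L-1}3-(k-1)\Big).\tag{13}$$
Subtracting (13) from (12) proves (i).

For (ii), we may assume that $k\ge2$ and that the path makes at least $N=33(k-1)$ cuts. Let $\lambda$ be the smallest of the first $N$ gains, attained at cut $t+1$. The model after $t$ cuts satisfies the hypothesis of (i). Each of the next $N-t$ cuts reduces the residual sum of squares by at least $\lambda$. Hence
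$$\|y-M\|^2-\|y-g\|^2\le\lambda\Big(\frac{11}5(k-1)-\frac t{15}-(N-t)\Big)\le\lambda\Big(\frac{11}5(k-1)-\frac N{15}\Big)=0.\qquad∎$$

### 4.2. Risk along the variance path

Theorem 7 converts into a risk bound through a maximal inequality of iterated-logarithm type, as in Gao, Han and Zhang (2020). The proof is in the Appendix.

**Theorem 8.** *Suppose the design can be partitioned into $w$ chains, and let $\theta\in\mathbb R^n$.*

*(i) If $wk\le n$, the model $M$ of Theorem 7(ii) satisfies*
$$\mathbb E\|M-\theta\|^2\le3\inf_{g\in\Theta_k}\|g-\theta\|^2+Cwk\log\log\frac{16n}{wk}.$$

*(ii) Stop the variance path as soon as no leaf has gain above $\lambda=240\,w\log\log(16n)$. The resulting model $M$ satisfies*
$$\mathbb E\|M-\theta\|^2\le\inf_{k\ge1}\Big\{3\inf_{g\in\Theta_k}\|g-\theta\|^2+Cwk\log\log(16n)\Big\}.$$

For $w=1$ and $k\ge2$, part (i) matches the minimax rate on $\Theta_k$. Part (ii) does not require $k$, and it matches that rate for $2\le k\le\sqrt n$, for example. Corollary 4 shows that, for $k\ge3$ and large $n/k$, no rule for stopping or pruning IRP can do the same.

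## 5. Discussion and extensions

By (2), the squared IRP criterion is proportional to $|A||B|$ times the variance criterion. Luss, Rosset and Shahar (2012, Proposition 1) note that this factor makes the cuts more balanced. On a chain, Corollary 4 and Theorem 8 identify its statistical cost: $\log(n/k)$ in place of $\log\log(n/k)$. A balanced cut approaches a small feature gradually, and inequality (10) shows that the pieces it removes on the way reproduce most of the fitted noise.

Variance cuts are not a general cure for overfitting in high dimension. Theorem 8 is informative when the design has small width, and Theorem 5 limits the variance path just as it limits IRP.

Our bounds concern error at the design points, and they do not cover interpolation to new covariates. The constants have not been optimized, and the constant in Corollary 6 depends on the dimension. The results are therefore compatible with the finite-sample gains seen in the original simulations.

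Two questions remain. The best universal constant in (6) lies between $2/3$ and $1$, and we have not determined it. Theorem 3 also requires a feature height of order at least $\sqrt{\log\delta}$, and we do not know whether features of bounded height suffice on every design.

## Appendix

**Proof of Lemma 2.** The isotonic cone on $S$ contains the constants and is contained in the product of the cones on the $S_j$. The norm of the projection onto a cone is monotone under inclusion, which gives (i).

For (ii), the vector $v=\hat y-\theta$ is isotonic on each $S_j$. The projection inequality gives
$$\|v\|^2\le\langle\varepsilon,v\rangle\le\sum_j\|\Pi_{S_j}\varepsilon\|\,\|v\|_{S_j},$$
and the Cauchy–Schwarz inequality finishes the argument.

Part (iii) is the Gaussian Poincaré inequality, since the gradient of $\|\Pi_S\varepsilon\|^2$ is $2\Pi_S\varepsilon$.

For (iv), let $u=\Pi_S\varepsilon$. Near almost every $\varepsilon$, the map $\Pi_S$ averages over a fixed partition into blocks [Meyer and Woodroofe (2000), Chen, Lin and Sen (2020)]. Write $u_B$ for the value on block $B$. Stein's lemma applied to the vector $(\varphi(u_i))_{i\in S}$ gives
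$$\mathbb E\sum_B|B|\,u_B\varphi(u_B)=\mathbb E\sum_B\varphi'(u_B).$$
We use this for $\varphi(x)=x$ and for $\varphi(x)=xe^{x^2/4}$. All terms are integrable because $\|u\|_\infty\le\|\varepsilon\|_\infty$.

The first choice shows that the expected number of blocks is $\delta(S)$. The second, with $|B|\ge1$, gives
$$\mathbb E\sum_B(u_B^2/2-1)e^{u_B^2/4}\le0.$$
The function $(x^2/2-2)e^{x^2/4}$ increases in $x^2$, so it is at least $-2$. Hence $\mathbb E\sum_Be^{u_B^2/4}\le2\delta(S)$. ∎

**Proof of Corollary 4.** Take a layering that attains $D_k$, and put $\delta_j=\delta(J_j)$. On $J_j$ let $\theta^{(j)}$ be the signal of Theorem 3 with $h=\sqrt{\delta_j}$. If this $h$ is not admissible, $\delta_j$ is bounded and we take $\theta^{(j)}=0$.

Let $Y_j$ be the smallest loss over the path, or over the tree, when IRP is run on $J_j$ alone with signal $\theta^{(j)}$. With $\gamma=1$ or $2/3$ respectively,
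$$\mathbb EY_j\ge\gamma\delta_j-C\sqrt{\delta_j\log(e\delta_j)}.$$

Fix $H>\max_j\|\theta^{(j)}\|_\infty$. Set $L_1=0$ and $L_j=2n(L_{j-1}+3H)$, and let $\theta=L_j+\theta^{(j)}$ on $J_j$. Then $\theta\in\Theta_{3k}$. Let $\Omega_H$ be the event that $|y_i-L_j|\le H$ for all $j$ and all $i\in J_j$.

On $\Omega_H$, the isotonic regression is computed separately on each layer. For $j\ge2$, the mean over $J_1\cup\dots\cup J_j$ lies strictly between $L_{j-1}+H$ and $L_j-H$. Thus IRP cuts this group into $J_j$ and the rest.

A model with a leaf that meets two layers has loss at least $H^2/2$. Any other model restricts, on each layer, to a model of the same class for that layer alone. So on $\Omega_H$ the smallest loss is at least $\min\{H^2/2,\sum_jY_j\}$. Letting $H\to\infty$ shows that the supremum over $\Theta_{3k}$ is at least $\sum_j\mathbb EY_j$. By the Cauchy–Schwarz and Jensen inequalities,
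$$\sum_j\sqrt{\delta_j\log(e\delta_j)}\le\sqrt{kD_k\log(eD_k/k)}.$$

For a chain of $m$ points, $\delta=\sum_{i\le m}1/i\ge\log(m+1)$ [Amelunxen et al. (2014)]. Equal layers therefore give $D_k\ge k\log(n/k)$. Applying the bound with $\lfloor k/3\rfloor$ layers proves the last assertion. ∎

**Proof of Corollary 6.** In this proof, implied constants may depend on $d$, $f$ and the density bounds. Let $p(x,r)=\mathbb P(|f(x_1)-x|\le r)$, and let $v$ be the distance from $x\in[a,b]$ to the nearer endpoint. We claim that
$$p(x,r)\asymp r(r+v)^{d-1}\qquad\text{for }0<r\le b-a.$$

The band $\{|f-x|\le r\}$ lies in a corner cube of side $O(r+v)$. It meets each line parallel to the first axis in length $O(r)$. This gives the upper bound.

For the lower bound, take the point $z$ on the main diagonal with $f(z)=x$. Its distance from the boundary is at least of order $v$. If $r\ge v$, the band contains a cube with side of order $r$ and a vertex at $z$. If $r<v$, perturb the last $d-1$ coordinates of $z$ by at most a small multiple of $v$. Adjusting the first coordinate restores the value $x$, so the band meets each such line in length at least of order $r$. This proves the claim.

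It follows that $p(x,2r)\le\kappa_0\,p(x,r)$ for all $r>0$ and some constant $\kappa_0$. Next, apply the quantile transform to $f(x_i)$ and round intervals to multiples of $1/n$. Chernoff's inequality and a union bound show that, with probability at least $1-1/n$,
$$N(x,r)\le2np(x,r)+C\log n,\qquad np(x,r)\le2N(x,r)+C\log n$$
for all $x$ and $r$. Theorem 5 then applies with $\kappa=4\kappa_0$ and $q=O(\log n)$. ∎

**Proof of Theorem 8.** Fix $g\in\Theta_k$. Intersecting the $w$ chains with the level sets of $g$ gives at most $wk$ nonempty *segments*.

To a segment of length $m$ and each integer $s\ge0$ with $2^s\le m$, attach two variables. The first is
$$Z=2^{-s/2}\max_{2^s\le j<2^{s+1},\ j\le m}\big(\text{sum of the last }j\text{ noise values}\big)_+.$$
The second is defined in the same way from the first $j$ values of $-\varepsilon$. Doob's inequality gives $\mathbb P(Z>z)\le e^{-z^2/4}$, so $\mathbb E(Z^2-\tau)_+\le4e^{-\tau/4}$ for $\tau\ge0$.

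A segment of length $m$ carries at most $3\log(em)$ variables. Their total number is therefore at most $3wk\log(en)$. If $wk\le n$, concavity improves this to $3wk\log(en/(wk))$.

Let $M$ be isotonic with $L$ values, and put $v=M-g$. On each segment $v$ is nondecreasing. Its positive part is a positive combination of indicators of final subsegments, and its negative part is such a combination of initial subsegments. Each chain needs at most $L+k-1$ indicators in total.

Associate an indicator whose length lies in $[2^s,2^{s+1})$ with the corresponding variable $Z$. Let $a_Z$ be the sum of the coefficients associated with $Z$, and let $s_Z$ be its scale. Then
$$\langle\varepsilon,v\rangle\le\sum_Za_Z2^{s_Z/2}Z,\qquad \|v\|^2\ge\sum_Za_Z^2\,2^{s_Z}.$$
The second inequality holds because the cross terms within each sign are nonnegative. At most $w(L+k-1)$ of the $a_Z$ are nonzero. Hence, for any $\tau\ge0$,
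$$\langle\varepsilon,v\rangle\le\sqrt S\,\|v\|,\qquad S=w(L+k-1)\tau+\sum_Z(Z^2-\tau)_+.$$

Suppose that $\|y-M\|^2\le\|y-g\|^2+\Gamma$. Expanding gives $\|M-\theta\|^2\le\|g-\theta\|^2+2\langle\varepsilon,v\rangle+\Gamma$. Also
$$2\sqrt S\,\|v\|\le4S+\tfrac12\|M-\theta\|^2+\tfrac12\|g-\theta\|^2.$$
Therefore
$$\|M-\theta\|^2\le3\|g-\theta\|^2+8S+2\Gamma.\tag{14}$$

For (i), Theorem 7(ii) gives $\Gamma=0$ and $L+k-1\le34k$. Take $\tau=4\log\log(16n/(wk))$. Then $\mathbb ES\le34wk\tau+12wk$, and (14) gives the result.

For (ii), take $\tau=4\log\log(16n)$, so that $\lambda=60w\tau$. Theorem 7(i) gives $\Gamma=\frac{11}5\lambda(k-1)-4w\tau(L-1)$. The terms involving $L-1$ cancel in (14). The remainder of $8S+2\Gamma$ has expectation at most $Cwk\tau$. ∎
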